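\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\later}{\begin{proof}Deferred to Appendix~\ref{app:proofs}.\end{proof}}

\title{Optimal Staircase Conformal Prediction\\ for Multi-Target Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
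\maketitle

\begin{abstract}
Joint uncertainty in multi-target regression is usually reported as a
rectangle, and the natural benchmark is the smallest rectangle with the
required coverage. No rectangular method can approach this benchmark for all
distributions unless the calibration size $n$ grows linearly with the number of
targets $d$. We show that \emph{staircases}, finite unions of rectangles,
remove this obstacle, and we determine how many steps they need. For any
$K\ge2$ and $r<n$ we construct a random $K$-step staircase in which every step
is no larger than the smallest rectangle that leaves out $r$ calibration
residuals. Under exchangeability alone, and without splitting the calibration
set, its miscoverage is at most $(r+\Delta)/(n+1)$, where
$\Delta=O(1+d\log(2+r/d)/\log K)$. We prove matching lower bounds when $r=O(d)$
and when $d$ is bounded. One rectangle requires $\Delta$ of order at least
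$\sqrt{rd}$, so a second step already turns a square-root rate into a fast rate.
With more steps the dimension disappears: a calibration size independent of $d$
brings the $d$-th root of the volume within a factor $1+O(1/(\varepsilon n))$ of
that of the best rectangle with coverage $1-\alpha+\varepsilon$, for every
distribution and all $d\ge\alpha n$.
\end{abstract}

%% =====================================================================
\section{Introduction}
\label{sec:intro}

A forecast of many related quantities is useful only if one knows how wrong its
components can be at the same time. Conformal prediction \citep{vovk} answers
this with a region that contains the $d$-dimensional response with probability
at least $1-\alpha$, whatever the distribution of the data. The difficulty is to
make the region small. Its shape must be learned from $n$ calibration residuals,
of which only about $\alpha n$ may be left outside, and in applications
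$\alpha n$ is often smaller than $d$.

Existing model-agnostic methods take one of two routes. The first normalises
each target and calibrates one common factor \citep{sampson,fan,rousseau}. This
works with few residuals, but gives no guarantee relative to the best rectangle.
The second optimises all $d$ side lengths on the calibration set
\citep{scott,bai}. The optimised rectangle overfits, its coverage must be
corrected by a term of order $\sqrt{\alpha d/n}$, and nothing is guaranteed once
$d$ exceeds $\alpha n$.

The scaling-score method of \citet{rousseau} brings a third kind of output into
play: a \emph{staircase}, made of up to $2^d$ rectangles. It arises there as an
enclosure of a transductive set, and its empirical advantage grows with $d$.
This suggests a question that does not depend on their particular score.
\emph{Can a staircase achieve something that no rectangle can, and how many
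steps does it need?}

We answer this against the overfitted optimum itself. Let $V_r$ be the volume of
the smallest rectangle that leaves out at most $r$ calibration residuals. We
construct a staircase with $K\ge2$ steps, each of volume at most $V_r$, whose
miscoverage is at most
\begin{equation}\label{eq:main}
  \frac{1}{n+1}\left[\,r+C\left(1+\frac{d\log(2+r/d)}{\log K}\right)\right].
\end{equation}
The number of targets is thus replaced by $d/\log K$, and the square-root term
is absent.

We make three contributions. First, we prove \eqref{eq:main} in finite samples,
under exchangeability and with a single calibration set
(Theorem~\ref{thm:main}). Second, we deduce an oracle inequality for arbitrary
distributions that remains informative when $d$ is arbitrarily large compared
with $n$ (Corollary~\ref{cor:oracle}). Third, we prove that the term $d/\log K$
is unavoidable (Theorems~\ref{thm:lower} and~\ref{thm:lower-pop}). This holds for
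$K$-step staircases allowed any finite inflation of the volume, and for regions
of any shape allowed inflation $K$.

Section~\ref{sec:background} discusses earlier work, and Section~\ref{sec:setup}
fixes notation. The method is built in Section~\ref{sec:method}, and its
optimality is studied in Section~\ref{sec:lower}. Section~\ref{sec:conclusion}
lists what remains open. All proofs are in Appendix~\ref{app:proofs}.

%% =====================================================================
\section{Background and Related Work}
\label{sec:background}

\subsection{Conformal prediction for multi-target regression}

With one target, the shortest interval $[0,h]$ that leaves out $r$ of $n$
exchangeable absolute residuals misses the next residual with probability at
most $(r+1)/(n+1)$ \citep{vovk}. Optimising in sample therefore costs one rank.
Bound \eqref{eq:main} is a multi-target counterpart of this fact.

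Copula-based calibration \citep{messoudi} chooses marginal levels from an
estimate of the dependence, and is valid only asymptotically. CHR
\citep{sampson} estimates the side ratios on one part of the calibration set and
the common factor on the other. TSCP \citep{fan} and the scaling-score method
\citep{rousseau} avoid the split by normalising transductively, with moments and
with quantiles respectively. None of these methods comes with a
distribution-free comparison to the smallest rectangle. We take the staircase
format from \citet{rousseau}, but build its steps differently.

\subsection{Minimum-volume prediction sets}

Uniform convergence controls the empirical minimum-volume set in a class of VC
dimension $d$ up to a coverage error of order $\sqrt{d/n}$
\citep{scott,bai,zeng}. Sampling-and-discarding bounds \citep{campi} also apply
to the optimised rectangle. \citet{lutzow} calibrate several parameters without
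a split by discarding points in a prescribed order, which need not be the order
that minimises volume. For rectangles, all of these guarantees require $n$ to be
at least of order $d$.

Enlarging the class of outputs has been useful before. \citet{gao} use
ellipsoids to compete with the best Euclidean ball in polynomial time, from a
number of samples of order $d^2$. \citet{liang} restore validity after selecting
among finitely many models by returning a union over competing models. Here the
benchmark has $d$ continuous parameters, $n$ may be far smaller than $d$, and
the number of sets in the union is prescribed.

\subsection{Origins of the techniques}

Our selection weights are those of the exponential mechanism \citep{mcsherry}.
The idea that the better of two draws from a stable distribution can pay for its
instability is due to \citet{bhaskara}, who obtain horizon-independent regret
for finitely many experts. Related gains occur in list prediction \citep{moran}.
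Two further problems arise in our setting. The volume budget $V_r$ depends on
the data, which Lemma~\ref{lem:stretch} handles. Also, when $d\gg n$, a new
residual typically lies outside every rectangle spanned by the old ones, which
Lemma~\ref{lem:reshape} handles. The latter uses the gap between the two largest
observations, as in the endpoint estimator of \citet{robson}.
Lemma~\ref{lem:entropy} is a standard count based on the successive cuts of
\citet{wald}. Our lower bounds hide a hard problem in a component of small mass,
following \citet{ehkv}.

%% =====================================================================
\section{Problem Setup and Notation}
\label{sec:setup}

Let $\hat f$ be a pre-trained predictor, and let $e_i=|Y_i-\hat f(X_i)|$ be the
component-wise absolute residuals. The indices $i\in[n]=\{1,\dots,n\}$ form the
calibration set, and $n+1$ is the test point. We assume that
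$e_1,\dots,e_{n+1}$ are exchangeable and lie in $(0,\infty)^d$. Zero residuals
can be raised to a fixed positive floor beforehand. A \emph{predictor} maps
$e_1,\dots,e_n$ and independent randomness measurably to a region
$\calR\subseteq\RR_+^d$. The corresponding set of responses is
$\{y:|y-\hat f(X_{n+1})|\in\calR\}$.

We write $h^{(k)}$ for the $k$-th coordinate of $h$ and $\preceq$ for the
component-wise order. A \emph{rectangle} is a set $[0,h]=\prod_k[0,h^{(k)}]$, of
volume $|h|=\prod_kh^{(k)}$. A \emph{$K$-step staircase} is a union of at most
$K$ rectangles. For an integer $0\le r<n$, a law $P$ and $\beta\in[0,1)$, the
in-sample and population benchmarks are
\[
  V_r=\min\bigl\{|h|:\#\{i\in[n]:e_i\not\preceq h\}\le r\bigr\},
  \qquad
  V_P(\beta)=\inf\bigl\{|h|:P([0,h])\ge1-\beta\bigr\}.
\]

\begin{definition}[Excess]
The \emph{excess} of a predictor at level $r$ is
\[
  \Delta=(n+1)\,\sup\PP(e_{n+1}\notin\calR)-r,
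\]
where the supremum is over all exchangeable laws.
\end{definition}

A predictor is valid at level $\alpha$ exactly when $r+\Delta\le\alpha(n+1)$.
Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote
positive universal constants whose values may change.

%% =====================================================================
\section{The Randomised Staircase Method}
\label{sec:method}

The method lists the rectangles spanned by the calibration residuals
(Section~\ref{sec:cand}), draws $J$ of them (Section~\ref{sec:select}), and
replaces each by $M$ rectangles of the same volume (Section~\ref{sec:reshape}).
Drawing several rectangles pays for having chosen the outliers on the data.
Reshaping pays for the faces having been fitted to the remaining points.

\subsection{Candidate rectangles}
\label{sec:cand}

For a non-empty set $I$ of indices, let $h_I$ be the component-wise maximum of
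the $e_i$ with $i\in I$.

\begin{definition}[Candidates]
For a set $A$ of indices, let $\calH(A)=\{h_I:\varnothing\ne I\subseteq A\}$.
The \emph{inliers} of $h$ are $I_A(h)=\{i\in A:e_i\preceq h\}$, and its
\emph{level} is $\ell_A(h)=|A\setminus I_A(h)|$. Candidates are ordered by
increasing volume, with ties broken lexicographically.
\end{definition}

Every candidate satisfies $h=h_{I_A(h)}$. Let $h^*$ be the first element of
$\calH([n])$ with level at most $r$, so that $|h^*|=V_r$. There are few
candidates of low level, in the following sense.

\begin{lemma}[Entropy of a candidate]\label{lem:entropy}
Fix the residuals. A random element $H$ of $\calH(A)$ with $\EE\,\ell_A(H)=L$
has Shannon entropy at most $d+d\log(1+L/d)$.
\end{lemma}
\later

\subsection{Random selection}
\label{sec:select}

Fix an integer $J\ge2$, and set
\[
  \omega=\frac{J+1}{2},\qquad a=\frac{\omega^{-r}}{d(r+1)}.
\]
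The \emph{line of $A$} assigns consecutive intervals to the candidates in
$\calH(A)$, in their order and starting from $0$. The interval of $h$ has length
$\omega^{-\ell_A(h)}$ and is closed on the right. The last candidate $h_A$ has
level $0$, so the line has length at least $1$.

Draw a cut $Z$ with density $a/z^2$ on $[a,\infty)$. Given $Z$, draw independent
\emph{darts} $T_1,\dots,T_J$ uniformly on $(0,Z]$, and let $T^*=\max_jT_j$. Each
dart selects the candidate in whose interval it falls.

Removing a residual from the sample stretches, by the factor $\omega$, the
interval of every candidate that misses it. This is the source of overfitting.
The next lemma shows that $J$ darts offset the stretch completely.

\begin{lemma}[Stretching]\label{lem:stretch}
Let $F\subset(0,\infty)$ be a finite union of intervals. Let $g(z)$ be the length
of $F\cap(0,z]$, and put $\varphi(z)=z+(\omega-1)g(z)$. Then
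\[
  \PP\bigl(T_1,\dots,T_J\in\varphi(F)\bigr)\le\PP(T^*/\omega\in F).
\]
\end{lemma}
\later

It matters that the right side carries no constant factor. A factor $1+\eta$
would add $\eta r$ to the excess.

\subsection{Volume-preserving reshaping}
\label{sec:reshape}

For a non-empty set $I$, let $s_k(I)$ be the difference between the largest and
the second largest of the numbers $\log e_i^{(k)}$, $i\in I$, counted with
multiplicity. Set $s_k(I)=0$ if $|I|=1$. We pull a random set of faces back to
the second largest residual, and spread the volume saved over all coordinates.

\begin{definition}[Reshaping]
A \emph{seed} is an independent pair $(B,U)$, where $B$ is a uniformly random
subset of $[d]$ and $U$ is uniform on the simplex
$\{u\in\RR_+^d:\sum_ku_k=1\}$. It turns $h_I$ into the vector $\tilde h$ given by
\[
  \log\tilde h^{(k)}=\log h_I^{(k)}-s_k(I)\,\mathbf 1\{k\in B\}
  +U_k\sum_{l\in B}s_l(I).
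\]
Given $M-1$ independent seeds, $\calE(I)$ is the union of $[0,h_I]$ and the
$M-1$ rectangles $[0,\tilde h]$. We set $\calE(\varnothing)=\varnothing$.
\end{definition}

Every step of $\calE(I)$ has volume $|h_I|$. Up to $d$ residuals in $I$ can lie
outside the rectangle spanned by the others. Reshaping divides this number by a
factor of order $\log M$, however widely the residuals are spread.

\begin{lemma}[Leave-one-out errors]\label{lem:reshape}
For any fixed residuals and any $I$,
\[
  \EE\,\#\bigl\{i\in I:e_i\notin\calE(I\setminus\{i\})\bigr\}
  \le D_M:=\min\left\{d,\;20+\frac{100\,d}{\log_2M}\right\},
\]
where the expectation is over the seeds and $D_1=d$.
\end{lemma}
\later

\subsection{The prediction region}

Algorithm~\ref{alg:main} combines the three ingredients. It treats the
calibration residuals symmetrically, and it commutes with a change of unit in
any target.

\begin{algorithm}[ht]
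\caption{Randomised staircase}\label{alg:main}
\KwIn{Residuals $e_1,\dots,e_n$; integers $0\le r<n$, $J\ge2$ and $M\ge1$}
\KwOut{A staircase $\calR$ with at most $JM$ steps}
Draw the cut $Z$ and the darts $T_1,\dots,T_J$, and independently $M-1$ seeds\;
\If{$Z>\omega^{-r}$}{\Return{$[0,h^*]$}\;}
Let $h_1,\dots,h_J$ be the candidates selected by the darts on the line of $[n]$\;
\Return{$\bigcup_{j=1}^J\calE\bigl(I_{[n]}(h_j)\bigr)$}\;
\end{algorithm}

\begin{theorem}[Volume and validity]\label{thm:main}
Every step returned by Algorithm~\ref{alg:main} has volume at most $V_r$, and
the excess satisfies
\begin{equation}\label{eq:explicit}
  \Delta\le2+\frac{13\,d\log(2+r/d)}{\log\omega}+D_M.
\end{equation}
In particular, for every $K\ge2$ there is a choice with $JM\le K$ for which
\[
  \Delta\le C\left(1+\frac{d\log(2+r/d)}{\log K}\right).
\]
\end{theorem}
\later

The volume bound holds for every sample and every outcome of the randomisation.
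Coverage is marginal over both.

\subsection{Choice of \texorpdfstring{$r$ and $K$}{r and K}}

Choosing $r$ slightly below $\alpha n$ gives a valid predictor that competes
with the population optimum.

\begin{corollary}[Oracle inequality]\label{cor:oracle}
Let $K\ge2$, $0<\delta\le1/2$ and $0<\varepsilon<\alpha<1$ satisfy
\[
  \varepsilon\ge C\left(\sqrt{\frac{\alpha\log(1/\delta)}{n}}
  +\frac{d\log(2+\alpha n/d)}{n\log K}\right).
\]
With $r=\lfloor n(\alpha-\varepsilon/2)\rfloor$, the $K$-step staircase of
Theorem~\ref{thm:main} has coverage at least $1-\alpha$ under exchangeability.
If the residuals are i.i.d.\ with any law $P$, then with probability at least
$1-\delta$ all its steps have volume at most $V_P(\alpha-\varepsilon)$.

In particular, if $n\ge C\alpha\log(1/\delta)/\varepsilon^2$, then for every
$d\ge\alpha n$ a suitable $K$ gives, with probability at least $1-\delta$,
\[
  \vol(\calR)^{1/d}\le\left(1+\frac{C}{\varepsilon n}\right)
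  V_P(\alpha-\varepsilon)^{1/d}.
\]
\end{corollary}
\later

The sample size in the last statement is the one that a single target would
require. At the other extreme, $K=2$ at most doubles the total volume, and the
dimension then enters $\varepsilon$ only through $(d/n)\log(2+\alpha n/d)$.

%% =====================================================================
\section{Optimality}
\label{sec:lower}

Our staircase uses two resources: $K$ steps, and a total volume of up to $K$
times the benchmark. We show that limiting either one forces the same excess.

\begin{definition}[Admissibility]
Fix an integer $K\ge1$ and any finite $\Gamma\ge1$, which may depend on $n$, $d$
and $K$. For $v>0$, a region is \emph{$v$-admissible}
\begin{itemize}
\item in sense (S) if it is a $K$-step staircase whose steps have volume at most
$\Gamma v$;
\item in sense (V) if it is a measurable set of volume at most $Kv$.
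\end{itemize}
\end{definition}

The staircase of Theorem~\ref{thm:main} is always $V_r$-admissible in both
senses, with $\Gamma=1$. Throughout this section $n\ge2$ and $d\ge2$.

\subsection{In-sample benchmark}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $r\le n/2$, and fix either sense of admissibility. Every predictor whose
output is always $V_r$-admissible has
\[
  \Delta\ge c\min\left\{n,\;1+\frac{d+\log(1+r)}{\log(2K)}\right\}.
\]
\end{theorem}
\later

For $K\ge2$ and $r\le\min\{d,n/2\}$, the smallest possible excess is therefore of
exact order
\[
  \min\left\{n,\;1+\frac{d}{\log K}\right\}.
\]
The bounds also match for all $r\le n/2$ when $d$ is bounded, so the logarithm
in Theorem~\ref{thm:main} cannot simply be deleted. In the remaining range they
differ by a factor of at most $C\log(2+r/d)$.

A single rectangle behaves differently. It pays the square-root price familiar
from agnostic learning, even with randomisation and volume inflation.

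\begin{proposition}[One rectangle]\label{prop:one}
Let $r\le n/2$ and $K=1$. Every predictor whose output is always
$V_r$-admissible in sense (S) has $\Delta\ge c\min\{n,\sqrt{rd}\}$.
\end{proposition}
\later

Table~\ref{tab:summary} collects these results.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Steps & Range & Lower bound & Upper bound\\
\midrule
$K=1$ & $r\le n/2$ & $d+\sqrt{rd}$ & --\\
$K=2$ & $r\le n/2$ & $d+\log(1+r)$ & $d\log(2+r/d)$\\
$2\le K\le2^d$ & $r\le\min\{d,n/2\}$ & $d/\log K$ & $d/\log K$\\
$K=2^d$ & $r\le\min\{d,n/2\}$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\caption{Excess of the best staircase whose steps have volume at most $V_r$.
Entries are up to universal constants and are capped at $n$.}
\label{tab:summary}
\end{table}

\subsection{Population benchmark}

The term $d/\log K$ persists for i.i.d.\ residuals and the population optimum.

\begin{theorem}[Population lower bound]\label{thm:lower-pop}
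Let $d\ge C\log(2K)$ and $\beta,\delta\in[0,1/2]$, and fix either sense of
admissibility. Suppose that, for every law $P$ with $V_P(\beta)<\infty$, a
predictor given $n$ i.i.d.\ residuals is $V_P(\beta)$-admissible with probability
at least $1-\delta$. Then for some $P$,
\[
  \PP(e_{n+1}\notin\calR)\ge(1-\delta)\beta
  +c\min\left\{1,\frac{d}{n\log(2K)}\right\}.
\]
\end{theorem}
\later

Take $\alpha$ below a small constant, $\beta=\alpha/2$, $\delta=1/2$ and
$2\le K\le e^{cd}$. Together with Corollary~\ref{cor:oracle}, the theorem shows
that a valid $K$-step staircase can compete with $V_P(\alpha/2)$ exactly when $n$
is at least of order $d/(\alpha\log K)$. Above this size, every step can be as
small as the optimal rectangle. Below it, no finite volume ratio can be
guaranteed. For $K=1$, the theorem shows that any rectangular method needs $n$ of
order at least $d/\alpha$.

%% =====================================================================
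\section{Conclusion}
\label{sec:conclusion}

The steps of a staircase can stand in for calibration data. With $K$ steps, the
cost of optimising a rectangle on its own calibration set is governed by
$d/\log K$. Two steps remove the square-root cost of overfitting, and
exponentially many remove the dependence on the dimension. The trade-off is sharp
up to constants whenever there are at least as many targets as discarded
residuals.

These are statistical results. The constants are not optimised, and we report no
experiments. Algorithm~\ref{alg:main} lists up to $\min\{2^n,n^d\}$ candidates,
so it is efficient only when $n$ or $d$ is small. It remains open whether the
same trade-off can be reached in polynomial time, whether two steps suffice
without randomisation, and what the exact logarithmic factor is when
$1\ll d\ll r$.

%% =====================================================================
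%% =====================================================================
\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Upper bounds}

We write $\lambda$ for length on the real line.

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
For $h\in\calH(A)$, let $O_k$ be the set of $i\in A$ such that
$e_i^{(l)}>h^{(l)}$ for some $l\le k$, and put $t_k=|O_k\setminus O_{k-1}|$.
The sets $\{i\in A\setminus O_{k-1}:e_i^{(k)}>x\}$ are nested as $x$ varies, so
$O_{k-1}$ and $t_k$ determine $O_k$. Hence $(t_1,\dots,t_d)$ determines
$I_A(h)=A\setminus O_d$, and therefore $h$. Moreover $\sum_kt_k=\ell_A(h)$.

Among laws on the non-negative integers with mean $x$, the geometric law has the
largest entropy, namely $\log(1+x)+x\log(1+1/x)\le1+\log(1+x)$. By subadditivity
and concavity, the entropy of $H$ is at most
\[
  \sum_{k=1}^d\bigl(1+\log(1+\EE t_k)\bigr)\le d+d\log(1+L/d).\qedhere
\]
\end{proof}

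\begin{proof}[Proof of Lemma~\ref{lem:stretch}]
Integrating out $Z$ shows that $T^*$ has density
\begin{equation}\label{eq:f}
  f(y)=\frac{J}{J+1}\,\frac{a\,y^{J-1}}{\max(a,y)^{J+1}}.
\end{equation}
Thus $f\le1/a$, and $y^2f(y)$ is non-decreasing. Given $T^*=y$, the other $J-1$
darts are independent and uniform on $(0,y)$. The map $\varphi$ is an increasing
bijection of $(0,\infty)$ with slope $\omega$ on $F$, and
$\lambda(\varphi(F)\cap(0,\varphi(z)])=\omega g(z)$. Substituting
$y=\varphi(z)$ gives
\[
  \PP\bigl(T_1,\dots,T_J\in\varphi(F)\bigr)
  =\int_F\left(\frac{\omega g(z)}{\varphi(z)}\right)^{J-1}
  f(\varphi(z))\,\omega\,dz.
\]
Since $\varphi(z)\le\omega z$, we have
$f(\varphi(z))\le(\omega z/\varphi(z))^2f(\omega z)$. The weighted
arithmetic--geometric mean inequality gives
\[
  \frac{\varphi(z)}{\omega}=\frac{2}{J+1}\,z+\frac{J-1}{J+1}\,g(z)
  \ge\bigl(z^2g(z)^{J-1}\bigr)^{1/(J+1)},
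\]
that is, $(\omega g(z)/\varphi(z))^{J-1}(\omega z/\varphi(z))^2\le1$. The integral
is therefore at most $\int_F\omega f(\omega z)\,dz=\PP(T^*/\omega\in F)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reshape}]
If $e_i\notin\calE(I\setminus\{i\})$, then $i$ is the unique maximiser over $I$
of some coordinate. Call such an index \emph{extreme}. There are at most $d$ of
them, which gives the bound $d$. For the other bound we may assume that
$|I|\ge3$ and $j:=\log_2M\ge100$. We may also assume that
$\sigma:=\sum_ks_k(I)>0$, since otherwise no index is extreme.

\emph{Heavy indices.}
Rank $I$ in decreasing order in each coordinate, breaking ties arbitrarily. Let
$N_i$ be the set of coordinates in which $i$ ranks first or second. Then
\[
  \sum_{i\in I}|N_i|=2d,\qquad\sum_{i\in I}\sum_{k\in N_i}s_k(I)=2\sigma.
\]
Put $\eta=\min\{1/5,\,j/(24d)\}$. Call $i$ \emph{heavy} if $|N_i|>\eta d$ or
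$\sum_{k\in N_i}s_k(I)>\eta\sigma$. There are at most $4/\eta\le20+96d/j$ heavy
indices.

\emph{One seed.}
Suppose that $i$ is not heavy, and let $I'=I\setminus\{i\}$. For $k\notin N_i$,
the two largest values in coordinate $k$ belong to $I'$. Hence $s_k(I')=s_k(I)$,
and every reshaping of $h_{I'}$ covers $e_i$ in coordinate $k$. Let
\[
  x_k=\bigl(\log e_i^{(k)}-\log h_{I'}^{(k)}\bigr)_+ .
\]
This vanishes outside $N_i$ and is at most $s_k(I)$ on $N_i$, so
$\sum_kx_k\le\eta\sigma$.

The event $B\cap N_i=\varnothing$ has probability at least $2^{-\eta d}$. Given
this event, $B$ and its complement in $[d]\setminus N_i$ have the same law. With
conditional probability at least $1/2$, the saving therefore satisfies
\[
  W:=\sum_{l\in B}s_l(I')\ge\frac{(1-\eta)\sigma}{2}\ge\frac{2\sigma}{5}.
\]
When both events hold, the reshaped rectangle contains $e_i$ as soon as
$U_k\ge x_k/W$ for all $k$. Since $\sum_kx_k/W\le5\eta/2\le1/2$, this has
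probability
\[
  \Bigl(1-\sum_kx_k/W\Bigr)^{d-1}\ge2^{-5\eta d},
\]
where we used $1-y\ge4^{-y}$ on $[0,1/2]$. One seed thus covers $e_i$ with
probability at least $2^{-1-6\eta d}\ge2^{-1-j/4}\ge M^{-1/2}$.

\emph{Conclusion.}
All $M-1$ seeds fail with probability at most $\exp(-(M-1)/\sqrt M)\le1/j$. The
extreme indices that are not heavy contribute at most $d/j$ in expectation, so
the total is at most $20+97d/j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Volume.}
The interval of $h^*$ has length at least $\omega^{-r}$. If $Z\le\omega^{-r}$,
every dart therefore selects $h^*$ or an earlier candidate, whose volume is at
most $V_r$. Reshaping preserves volume. If $Z>\omega^{-r}$, the output has volume
$V_r$.

\emph{Reduction to a fixed sample.}
Let $\calR_i$ be the output computed from the residuals indexed by
$A_i=[n+1]\setminus\{i\}$. By exchangeability and the symmetry of the algorithm,
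\[
  (n+1)\,\PP(e_{n+1}\notin\calR)=\sum_{i=1}^{n+1}\PP(e_i\notin\calR_i).
\]
It suffices to bound this sum for fixed $e_1,\dots,e_{n+1}$. Write $I(h)$ and
$\ell(h)$ for inliers and levels relative to $[n+1]$, and call the line of
$[n+1]$ the \emph{full line}.

\emph{The event $Z>\omega^{-r}$.}
This event has probability $1/(d(r+1))$. Suppose that it holds and that
$e_i\notin\calR_i$. Then there is a coordinate in which at most $r$ other
residuals are greater than or equal to $e_i$. In each coordinate at most $r+1$
indices have this property. The event thus contributes at most $1$ to the sum.

\emph{Comparing the two lines.}
Fix $i$ and the seeds. Each $h\in\calH([n+1])$ has exactly one of the following
types, where $I'=I(h)\setminus\{i\}$:
\begin{enumerate}
\item $i\notin I(h)$;
\item $i\in I(h)$, $I'\ne\varnothing$ and $h_{I'}=h$;
\item $i\in I(h)$, $h$ is not of type 2, and $e_i\in\calE(I')$;
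\item $i\in I(h)$ and $e_i\notin\calE(I')$.
\end{enumerate}
The set $\calH(A_i)$ consists of the candidates of types 1 and 2. The line of
$A_i$ is obtained from the full line by stretching the intervals of type 1 by
$\omega$, keeping those of type 2, and deleting the others. Let $\psi(z)$ be the
image of the position $z$ under this operation.

Let $F_i$ be the union of the intervals of types 1 and 4 on the full line, and
define $g$ and $\varphi$ from $F_i$ as in Lemma~\ref{lem:stretch}. Let $G$ be the
union, on the line of $A_i$, of the intervals of those $h$ with
$e_i\notin\calE(I_{A_i}(h))$. Only candidates of type 1 contribute to $G$. Hence,
for $0<z\le1$,
\begin{equation}\label{eq:bad}
  \lambda\bigl(G\cap(0,\psi(z)]\bigr)\le\omega g(z).
\end{equation}

Now let $h$ be of type 3, and put $h'=h_{I'}$. The vector $h$ is the
component-wise maximum of $h'$ and $e_i$, and $h'\ne h$. It follows that $h'$
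precedes $h$, that $I(h')=I'$, and that the map $h\mapsto h'$ is injective. In
particular $h'$ has type 1. On the line of $A_i$ its interval has length
$\omega^{-\ell(h)}$, and it is disjoint from $G$ because $e_i\in\calE(I')$. Every
deleted interval of type 3 is thus matched by a distinct earlier interval of the
same length outside $G$. Counting these together with the intervals of type 2
gives
\begin{equation}\label{eq:good}
  \lambda\bigl((0,\psi(z)]\setminus G\bigr)\ge z-g(z).
\end{equation}

Let $0<y\le1$, and write $y=\varphi(z)$, so that $z\le1$. If $y\le\psi(z)$, then
\eqref{eq:bad} gives $\lambda(G\cap(0,y])\le\omega g(z)$. If $y>\psi(z)$, then
\eqref{eq:good} gives $\lambda(G\cap(0,y])\le y-z+g(z)=\omega g(z)$. In both cases
\[
  \lambda(G\cap(0,y])\le\lambda\bigl(\varphi(F_i)\cap(0,y]\bigr).
\]
On the event $Z\le\omega^{-r}$, we have $Z\le1$, and $e_i\notin\calR_i$ exactly
when all darts fall in $G$. Given the seeds, Lemma~\ref{lem:stretch} now yields
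\begin{align}
  \PP(e_i\notin\calR_i,\;Z\le\omega^{-r})
  &=\EE\left[\left(\frac{\lambda(G\cap(0,Z])}{Z}\right)^{J}
  \mathbf 1\{Z\le\omega^{-r}\}\right]\notag\\
  &\le\PP\bigl(T_1,\dots,T_J\in\varphi(F_i)\bigr)
  \le\PP(T^*/\omega\in F_i).\label{eq:transfer}
\end{align}

\emph{Summing over $i$.}
Let $H$ be the candidate at position $T^*/\omega$ on the full line. If this
position lies beyond the end of the line, let $H$ be the last candidate. Then
$H$ does not depend on $i$, and it is independent of the seeds. The number of
$i$ with $T^*/\omega\in F_i$ is at most
\[
  \ell(H)+\#\bigl\{i\in I(H):e_i\notin\calE(I(H)\setminus\{i\})\bigr\}.
\]
Put $L=\EE\,\ell(H)$. By \eqref{eq:transfer} and Lemma~\ref{lem:reshape},
\begin{equation}\label{eq:sum}
  \sum_{i=1}^{n+1}\PP(e_i\notin\calR_i)\le1+L+D_M.
\end{equation}

\emph{Bounding $L$.}
By \eqref{eq:f}, the density of $T^*/\omega$ is at most $\omega/a$. Hence
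$\PP(H=h)\le(\omega/a)\,\omega^{-\ell(h)}$. This also holds for the last
candidate, for which the right side exceeds $1$. Take logarithms, average over
$H$, and apply Lemma~\ref{lem:entropy} to obtain
\[
  L\log\omega\le(r+1)\log\omega+\log\bigl(d(r+1)\bigr)+d+d\log(1+L/d).
\]
Let $x=(L-r-1)/d$ and $\kappa=\log(2+r/d)$, and suppose that $x>0$. We have
$\log(d(r+1))\le d+d\kappa$ and $1+L/d\le(2+r/d)(1+x)$. Therefore
\[
  x\log\omega\le2+2\kappa+\log(1+x).
\]
Since $\omega\ge3/2$, we have $\log(1+x)\le1+x/5\le1+\frac12x\log\omega$. Thus
$x\log\omega\le6+4\kappa\le13\kappa$. Substituting in \eqref{eq:sum} proves
\eqref{eq:explicit}.

\emph{Choice of $J$ and $M$.}
For $K\in\{2,3\}$ take $J=2$ and $M=1$. For $K\ge4$ take
$J=M=\lfloor\sqrt K\rfloor\ge K^{1/3}$, and use $\omega\ge\sqrt J$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
The hypothesis and $\varepsilon<\alpha$ give
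$n\varepsilon\ge C^2\log(1/\delta)$. For $C$ large enough,
Theorem~\ref{thm:main} then gives $\Delta\le n\varepsilon/2$. Hence
$r+\Delta\le\alpha n$, which proves validity.

The infimum defining $V_P(\alpha-\varepsilon)$ is finite. It is attained, because
the coverage constraint bounds each side away from zero and distribution
functions are upper semicontinuous. By Bernstein's inequality, with probability
at least $1-\delta$ the number of calibration residuals outside a minimiser is at
most
\[
  n(\alpha-\varepsilon)+\sqrt{2\alpha n\log(1/\delta)}+\log(1/\delta)
  \le n(\alpha-\varepsilon/2).
\]
On this event $V_r\le V_P(\alpha-\varepsilon)$.

For the last statement, $d\ge\alpha n$ gives $\log(2+\alpha n/d)\le\log3$. The
hypothesis therefore holds with $K=\lceil\exp(C'd/(\varepsilon n))\rceil$ for a
universal $C'\ge1$. Finally $\vol(\calR)\le KV_r$, and
$K^{1/d}\le\exp(2C'/(\varepsilon n))\le1+C/(\varepsilon n)$ because
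$\varepsilon n\ge1$.
\end{proof}

\subsection{Lower bounds}

Let $p=\lfloor d/2\rfloor$, and group the first $2p$ coordinates into pairs. For
$\theta\in\{1,2\}^p$ and $\Lambda>1$, let $B_\theta$ be the rectangle with side
$\Lambda$ in the $\theta_j$-th coordinate of pair $j$, for each $j$, and side $1$
elsewhere. Its volume $v=\Lambda^p$ does not depend on $\theta$, and it contains
$\mathbf 1=(1,\dots,1)$.

\begin{lemma}[Hidden rectangle]\label{lem:hidden}
Fix either sense of admissibility, and let $1\le D\le p/(192\log(4K))$. There are
$\Lambda>1$ and laws $Q_\theta$ on $B_\theta$ with the following property. Let
$\theta$ be uniform. Suppose that a $v$-admissible region is computed from
i.i.d.\ draws from $Q_\theta$ and independent randomness, where the number of
draws is independent of $\theta$ and of the draws and has mean at most $D$. Then
the region contains a further draw with probability at most $3/8$.
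\end{lemma}

\begin{proof}
Put $t=1/(32D)$. In sense (S), take $\Lambda>\Gamma$. Under $Q_\theta$, the
$\theta_j$-th coordinate of pair $j$ equals $\Lambda$ with probability $t$,
independently over $j$, and all remaining coordinates equal $1$. In sense (V),
take $\Lambda=1/(1-t)$ and let $Q_\theta$ be uniform on $B_\theta$.

In both cases, call a pair \emph{active} in a draw if one of its coordinates
exceeds $1$. Pairs are active independently with probability $t$. Call a pair
\emph{unrevealed} if it is inactive in all the observed draws, and let $u$ be the
number of such pairs. Then $\EE(p-u)\le pDt=p/32$, so $u\ge3p/4$ with probability
at least $7/8$. Condition on the region and on observations for which
$u\ge3p/4$. The values $\theta_j$ of the unrevealed pairs remain independent and
uniform.

\emph{Sense (S).}
A step that contains any draw has all its sides at least $1$. Its volume is below
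$\Lambda^{p+1}$, so at most $p$ of its sides reach $\Lambda$. At least
$2u-p\ge p/2$ sides in unrevealed pairs are therefore shorter than $\Lambda$. If
an unrevealed pair has $m$ such sides, the new draw leaves the step in that pair
with probability $tm/2$, independently over pairs. The step thus contains the new
draw with probability at most $e^{-tp/4}$, and the staircase does so with
probability at most $Ke^{-tp/4}$.

\emph{Sense (V).}
On its support, the conditional density of the new draw is
$q(x)=v^{-1}2^{-N(x)}$, where $N(x)$ counts the unrevealed pairs that are active
in $x$. Under $q$, the count $N$ is binomial with parameters $u$ and $t$, so
$\int q^2=v^{-1}(1-t/2)^u$. By the Cauchy--Schwarz inequality, a set of volume at
most $Kv$ has probability at most $\sqrt K\,e^{-3tp/16}$.

Both bounds are at most $Ke^{-tp/6}\le1/4$. Adding $1/8$ for the event $u<3p/4$
proves the lemma.
\end{proof}

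Call a residual \emph{remote} if it is uniform on $[R,2R]^d$, independently of
everything else. For fixed $v$, a $v$-admissible region has volume at most
$K\Gamma v$. It therefore contains an independent remote residual with
probability at most $K\Gamma v/R^d$, which tends to $0$ as $R\to\infty$. In the
next two proofs,
\[
  D=\left\lfloor\min\left\{\frac n2,\;\frac{p}{192\log(4K)}\right\}\right\rfloor .
\]

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We describe three collections of $n+1$ residuals, each listed in uniformly random
order. For each of them, $r+\Delta$ is at least the expected number of members
that are missed when they serve as the test point.

\emph{The constant term.}
Take $r+1$ remote residuals, and let the others equal $\mathbf 1$. If the test
point is remote, then $V_r\le1$, so the output is $1$-admissible. Letting
$R\to\infty$ gives $\Delta\ge1$.

\emph{The term $d$.}
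Suppose that $D\ge1$. Take $\theta$ uniform, $D$ draws from $Q_\theta$ and $r$
remote residuals, and let the others equal $\mathbf 1$. Whichever point is the
test point, $B_\theta$ leaves out at most $r$ calibration residuals. Hence
$V_r\le v$, and the output is $v$-admissible. By Lemma~\ref{lem:hidden}, each draw
from $Q_\theta$ is missed with probability at least $5/8$. Letting $R\to\infty$
gives $\Delta\ge5D/8$.

\emph{The term $\log r$.}
Suppose that $r\ge1$ and $L:=\lfloor\log r/(4\log(64K))\rfloor\ge4$. Put
$m=r+L\le2r\le n$, $N=\lceil16Km/L\rceil$ and $\Lambda=4\Gamma N$. For $j\in[N]$,
define the cell
\[
  S_j=[\Lambda^j/2,\,\Lambda^j]\times[\Lambda^{-j}/2,\,\Lambda^{-j}]
  \times(0,1]^{d-2}.
\]
The cells are disjoint and have volume $1/4$. Let $Q$ be uniform on their union.
Take $m$ draws from $Q$, and let the other residuals equal
$e_0=(1,\Lambda^{-N},1,\dots,1)$.

A $1$-admissible region has $Q$-probability at most $4K/N$. In sense (V), this
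holds because $Q$ has density $4/N$. In sense (S), a step that meets only one
cell has probability at most $1/N$. A step that meets two cells has
$h^{(1)}h^{(2)}\ge\Lambda/4$. The product of its other sides, and hence its
probability, is then at most $4\Gamma/\Lambda=1/N$.

For each $j$, a rectangle of volume $1$ contains $S_j$ and $e_0$. If some cell
receives at least $L$ of the $m$ draws, it follows that $V_r\le1$ whichever point
is the test point. Since $L/(32K)\le m/N\le L/16$, a given cell receives exactly
$L$ draws with probability
\[
  \binom mLN^{-L}(1-1/N)^{m-L}\ge\left(\frac{m}{LN}\right)^Le^{-2m/N}
  \ge(64K)^{-L}\ge r^{-1/4}.
\]
For multinomial counts, the probability that all counts lie below given
thresholds is at most the product of the marginal probabilities \citep{mallows}.
The probability that no cell receives $L$ or more draws is therefore at most
\[
  \exp(-Nr^{-1/4})\le\exp(-16r^{3/4}/\log r)\le\frac1{2r}\le\frac1m .
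\]
Each draw from $Q$ is independent of the other residuals, so it is covered with
probability at most $4K/N+1/m$. Hence $r+\Delta\ge m-L/4-1$, which gives
$\Delta\ge L/2$.

\emph{Conclusion.}
The first bound covers the cases $D=0$ and $L<4$. Taking the largest of the three
bounds proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower-pop}]
The hypothesis on $d$ ensures that $D\ge1$. Put $\tau=D/n\le1/2$. Under
$P_\theta$, a residual is remote with probability $\beta$, is drawn from
$Q_\theta$ with probability $\tau$, and equals $\mathbf 1$ otherwise. Then
$V_{P_\theta}(\beta)\le v$, so the output is $v$-admissible with probability at
least $1-\delta$. The expected number of calibration draws from $Q_\theta$ is
$D$.

Take $\theta$ uniform. Apply Lemma~\ref{lem:hidden} to the predictor modified to
return the empty set whenever its output is not $v$-admissible. The original
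predictor then misses a test point drawn from $Q_\theta$ with probability at
least $5/8-\delta\ge1/8$. It misses a remote test point with probability at least
$1-\delta-K\Gamma v/R^d$. For large $R$, its miscoverage averaged over $\theta$
is at least $(1-\delta)\beta+\tau/10$. The same bound holds for some $\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Let $e_i^{(k)}=W_{ik}^{\,\rho}$, where $\rho>0$ and the $W_{ik}$ are independent
and uniform on $(0,1)$. A rectangle $[0,h]$ has probability at most
$|h|^{1/\rho}$. The coverage of the predictor is therefore at most
$\Gamma^{1/\rho}\,\EE\widetilde V_r$, where $\widetilde V_r$ is the in-sample
benchmark of the uniform sample. Letting $\rho\to\infty$ gives
\[
  r+\Delta\ge(n+1)(1-\EE\widetilde V_r).
\]

Write $r=\sum_{j=1}^pr_j$ with integers $r_j\ge\lfloor r/p\rfloor$. Put $n_1=n$
and $n_{j+1}=n_j-r_j$. Starting from the unit cube, treat the pairs of coordinates
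in turn. At stage $j$, let $\xi_j$ and $\xi_j'$ be the $(r_j+1)$-th largest values
of the two coordinates among the $n_j$ remaining points. Cut the coordinate with
the smaller value at that value, which removes $r_j$ points. The cuts at earlier
stages use other coordinates. Hence all the $\xi_j$ and $\xi_j'$ are independent,
and both variables at stage $j$ have law $\mathrm{Beta}(n_{j+1},r_j+1)$. By
construction,
\[
  \widetilde V_r\le\prod_{j=1}^p\min(\xi_j,\xi_j').
\]

The mean $\mu_j$ and standard deviation $\sigma_j$ of this beta law satisfy
\[
  \mu_j=\frac{n_{j+1}}{n_j+1},\qquad
  \frac{\sigma_j}{\mu_j}=\sqrt{\frac{r_j+1}{n_{j+1}(n_j+2)}}
  \ge\frac{\sqrt{r/p}}{n+1}.
\]
The law is log-concave, and a log-concave density on the line is bounded by the
reciprocal of its standard deviation \citep[Lemma~5.5]{lovasz}. Thus
$\PP(|\xi_j-\xi_j'|\le x)\le2x/\sigma_j$, which gives
$\EE|\xi_j-\xi_j'|\ge\sigma_j/4$ and $\EE\min(\xi_j,\xi_j')\le\mu_j-\sigma_j/8$.
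Since $\prod_j\mu_j\le(n-r)/(n+1)$,
\[
  (n+1)\,\EE\widetilde V_r\le(n-r)\exp\left(-\frac{\sqrt{pr}}{8(n+1)}\right).
\]
Using $n-r\ge n/2$ and $p\ge d/3$, we conclude that
$\Delta\ge c\min\{n,\sqrt{rd}\}$.
\end{proof}

\end{document}
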